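# A Determinantal Pivot for Granger-Causal Discovery in Short and Long Heterogeneous Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-enhanced panel Granger causality tests are built on a pivotal statistic, but the available pivots restrict the number of units $N$ relative to the number of periods $T$. This paper shows that no such restriction is necessary. In an autoregression of order $K$ with independent errors, a determinant formed from $2K+2$ windows of the series has conditional mean exactly zero, whatever the intercept, coefficients, error distributions and initial values. The identity gives moment conditions for Granger non-causality that allow both unit-specific dynamics and unrestricted feedback. From it we build one test whose size tends to the nominal level whenever $NT\to\infty$, provided $N\ge2$ and $T$ exceeds a fixed constant. Its normal approximation error is $O(N^{-1/2})$ uniformly in $T$. In long panels it attains the sharp minimax power against dense local alternatives, provided $\log N=o(T)$. If the errors are only martingale differences, no exact moment condition exists.

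## 1. Introduction

Panel Granger causality tests combine weak evidence from many time series. A small error in each unit's null mean is combined along with the evidence, and it eventually dominates as units are added.

Holtz-Eakin et al. (1988) avoid this problem at fixed $T$ by imposing common autoregressive coefficients. The test of Dumitrescu & Hurlin (2012, DH) lets every coefficient vary and averages unit-level Wald statistics. Its centering is only approximate in a dynamic model, and Juodis et al. (2021) note that it is justified when $N/T^2\to0$. Their half-panel jackknife (HPJ) test is analyzed when $N,T\to\infty$ with $N/T$ bounded.

Gu & Yu (2026) add a screening component $J_{PE}$ to a pivotal statistic to gain power against sparse alternatives. Their theory allows $\log N=o(T^{1/7})$ and takes a valid pivot as given. Neither DH nor HPJ is justified over that range. Their Figure 1 maps where each fails, and in their Table 1 DH rejects a true null 18.7% of the time at $(N,T)=(500,50)$. They therefore switch between the two tests according to the shape of the panel. This raises a question: **is there one statistic that is pivotal over the whole map, including its edge where $T$ is fixed and $N\to\infty$?**

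The literature on feedback suggests that there is not. With predetermined regressors and heterogeneous coefficients, conditional-mean restrictions generally fail to point-identify parameters at fixed $T$ (Chamberlain, 2022; Lee, 2026). Pesaran & Yang (2024) obtain fixed-$T$ results for AR(1) panels without covariates, using stationary differences and coefficients independent of error variances. Tang & Yu (2026) use conditional independence between coefficients and exogenous covariates. Bonhomme et al. (2025) characterize the moments that are robust to feedback and heterogeneity when the outcome density is parametric. Bonhomme et al. (2026) reduce nuisance bias to any chosen order using independent observations within a unit, which a dynamic panel does not supply.

We answer the question affirmatively, using the serial independence of the errors that DH and Gu & Yu already assume. For $K=1$, non-causality implies

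$$
\mathbb E\left[\left.\det\begin{pmatrix}1&y_{t-1}&y_t&y_{t+1}\\1&y_{t+1}&y_{t+2}&y_{t+3}\\1&y_{t+3}&y_{t+4}&y_{t+5}\\1&y_{t+5}&y_{t+6}&y_{t+7}\end{pmatrix}\,\right|\,(y_s,x_s)_{s<t}\right]=0 .
$$

No parameter appears, so none has to be estimated to center the statistic. We prove such an identity for every $K$, use it to construct a test with no restriction on $N/T$, and show that exact centering costs no local power in long panels. To our knowledge, this is the first panel Granger test with asymptotically exact size at fixed $T$ under heterogeneous dynamics and unrestricted feedback.

Several supporting ideas are classical. We use future observations to remove nuisance parameters (Arellano & Bover, 1995), orthogonal scores (Neyman, 1959), and cross-products in place of squares (as in Chen & Qin, 2010). The power bound uses the random-sign method (Ingster & Suslina, 2003).

## 2. Methods

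### 2.1. Model Setup

For $i=1,\dots,N$ we observe $(y_{i,t},x_{i,t})_{t=1}^T$ satisfying

$$
y_{i,t}=\alpha_i+\sum_{j=1}^K\gamma_{ij}y_{i,t-j}+\beta_i^\top X_{i,t}+\epsilon_{i,t},\qquad X_{i,t}=(x_{i,t-1},\dots,x_{i,t-K})^\top, \tag{1}
$$

with $K$ fixed. We test $H_0:\beta_i=0$ for all $i$. No equation is specified for $x$, which may respond to current and past $y$.

**Notation.** We drop $i$ when discussing one unit. Let $\mathcal F_t$ be generated by its data through time $t$. Put $s_t=(y_{t-K},\dots,y_{t-1})^\top$ and $\zeta_t=(1,s_t^\top,X_t^\top)^\top$. Let $p=(p_0,\dots,p_K)^\top=(1,-\gamma_1,\dots,-\gamma_K)^\top$, and define $\psi_k$ by $\sum_{k\ge0}\psi_kz^k=1/\sum_jp_jz^j$, with $\psi_k=0$ for $k<0$. The companion matrix $\Gamma$ maps $s_t$ to $s_{t+1}$ when the intercept, covariate and error are absent. For a chosen $\rho\in(0,1)$, let $\mathcal S$ be the compact set of $\gamma$ for which $\Gamma$ has spectral radius at most $\rho$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

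### 2.2. Window Determinants

Define the window $r_t=(1,y_{t-K},\dots,y_{t+K})^\top\in\mathbb R^{2K+2}$ and

$$
D(t_0,\dots,t_{2K+1})=\det[r_{t_0}^\top;\dots;r_{t_{2K+1}}^\top],\qquad t_{j+1}-t_j\ge K+1, \tag{2}
$$

where semicolons separate rows.

For the test, the last $2K+1$ windows are arranged in pairs. Given an integer $L\ge0$, set
$$d_1=0,\qquad d_{2l}=d_{2l-1}+K+1,\qquad d_{2l+1}=d_{2l}+K+1+L\qquad(1\le l\le K).$$
With $\kappa=(-1)^{1+K(K-1)/2}K!$, define the cofactor vector $h_u$ by

$$
v^\top h_u=\kappa^{-1}\det[v^\top;r_{u+d_1}^\top;\dots;r_{u+d_{2K+1}}^\top]\quad\text{for all }v\in\mathbb R^{2K+2}. \tag{3}
$$

Its mean involves the polynomial

$$
F_L(\gamma)=\frac1{K!}\sum_\omega\operatorname{sgn}(\omega)\det\big[(\Gamma^{g_l})_{lm}\big]_{l,m=1}^K,\qquad g_l=d_{k_l}-d_{j_l}-K-1. \tag{4}
$$

The sum runs over permutations $\omega=(j_1,k_1,\dots,j_K,k_K,j_0)$ of $(1,\dots,2K+1)$ with $j_l<k_l$ for all $l\geq 1$. Fix $L$ such that $F_L\ge1/2$ on $\mathcal S$, which is possible by Theorem 3.3. For $K=1$ we have $F_L=1+\gamma^L-\gamma^{L+2}$, and $L=0$ suffices.

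### 2.3. The Determinantal Test

The remaining choices concern power. For a stationary unit, let $\sigma^2=\mathbb E\epsilon_t^2$. Let $\widetilde X_t$ be the residual from the linear projection of $X_t$ on $(1,s_t)$, and let $V=\operatorname{Cov}(\widetilde X_t)$. Define $a$, $\xi_t$ and the matrix $A$ by

$$
a=\sigma^{2K}F_L(\gamma),\qquad \xi_t=\sigma^{-1}V^{-1/2}\widetilde X_t=aA\zeta_t .
$$

Both $\gamma$ and $A$ are functions of the second-moment matrix $M$ of $(y_t,\zeta_t)$. For a chosen $C_0>1$, let $\mathcal M$ be the set of symmetric matrices with eigenvalues in $[C_0^{-1},C_0]$ and $\gamma(M)\in\mathcal S$.

Fix an integer $B\ge2$. Divide each unit's sample into $B$ blocks of length $(B+3)n+K(2K+L+6)$, with the integer $n\ge1$ as large as possible. This requires
$$T\ge T_0:=B\{B+3+K(2K+L+6)\},$$
which is 26 when $K=1$, $L=0$ and $B=2$. Put $\ell=Bn$. In each block, with time counted from its start, proceed as follows.

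1. **Pilot.** Compute the sample version of $M$ over $t=K+1,\dots,K+n$. Replace it by a nearest point of $\mathcal M$, chosen measurably, and let $(\hat\gamma,\hat A)$ be the resulting values.
2. **Weights.** Let $t_*=n+2K+1$ and $I=\{t_*,\dots,t_*+\ell-1\}$. Set $w_t=0$ outside $I$, and $w_t=\sum_j\hat\gamma_jw_{t-j}+\hat A\zeta_t$ for $t\in I$.
3. **Score.** With $\tau=\max I+K$, compute

$$
G=\ell^{-1/2}\sum_{t\in I}w_tr_t^\top,\qquad \bar h=\frac1n\sum_{u=\tau+1}^{\tau+n}h_u,\qquad S=G\bar h\in\mathbb R^K. \tag{5}
$$

The last $n$ periods of each block are unused. By (3), $S$ is a weighted sum of determinants of the form (2).

Writing $S_{i,b}$ for the score of unit $i$ in block $b$, define

$$
U_i=\Big\{K\tbinom B2\Big\}^{-1/2}\sum_{b<b'}S_{i,b}^\top S_{i,b'},\qquad T_{det}=\frac{\sum_iU_i}{(\sum_iU_i^2)^{1/2}}, \tag{6}
$$

with $0/0=0$. We reject $H_0$ when $T_{det}>z_{\alpha,N}$. Here $z_{\alpha,N}$ is the upper $\alpha$-quantile of (6) when the $S_{i,b}$ are independent $\mathcal N(0,I_K)$ vectors. By the central limit theorem, $z_{\alpha,N}\to z_\alpha$ as $N\to\infty$.

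## 3. Theoretical Properties

Proofs are in Appendix A. The laws of the units may change with $(N,T)$. Constants $c,C$ may depend on $K,L,B,\rho,C_0$, the moment order, and the constants in the assumptions, but not on $i$, $N$ or $T$.

**Assumption 3.1.** Units are independent. Each $\epsilon_{i,t}$ has mean zero and is independent of $\mathcal F_{i,t-1}$. The coefficients in (1) are uniformly bounded, and $\|y_{i,t}\|_q+\|x_{i,t}\|_q\le C_q$ for every $q$.

**Assumption 3.2.** Each process $(y_{i,t},x_{i,t})_{t\in\mathbb Z}$ is strictly stationary, with strong mixing coefficients at most $Ce^{-ck}$ at lag $k$. Moreover, $M_i\in\mathcal M$ and $\operatorname{Cov}\{(s_{i,t},X_{i,t})\mid\mathcal F_{i,t-K-1}\}\succeq cI_{2K}$.

Assumption 3.1 allows error distributions that vary over time and arbitrary initial values. At fixed $T$ it also allows unit and explosive roots. Assumption 3.2 is used for nondegeneracy, for the fixed-$N$ limit, and for power. The stationary Gaussian design of Gu & Yu (2026) satisfies both for suitable $\rho$ and $C_0$.

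For $v=(v_*,v_{-K},\dots,v_K)$, let $e_k(v)=\sum_{j=0}^Kp_jv_{k-j}-\alpha v_*$ for $0\le k\le K$, where $\alpha$ is the unit's intercept. Define the vector $\pi$ by $\pi^\top v=\sum_kp_ke_k(v)$. Under $H_0$ we have $e_k(r_t)=\epsilon_{t+k}$.

**Theorem 3.3 (Determinantal identity).** *Suppose Assumption 3.1 and $H_0$ hold.*

*(i) Every determinant (2) satisfies $\mathbb E[D(t_0,\dots,t_{2K+1})\mid\mathcal F_{t_0-1}]=0$.*

*(ii) There are bounded nonrandom numbers $a_{u,k}$ such that $\mathbb E[v^\top h_u\mid\mathcal F_{u-1}]=\sum_{k=0}^Ka_{u,k}e_k(v)$ for all $v$.*

*(iii) If the error variance is constant over time, then*
$$\mathbb E[h_u\mid\mathcal F_{u-1}]=\sigma^{2K}F_L(\gamma)\,\pi .$$
*Moreover, $F_L\to1$ uniformly on $\mathcal S$ as $L\to\infty$.*

Part (i) says that the past of $x$ cannot predict the determinant. Part (iii) says that a fixed stretch of future data estimates the two-sided autoregressive filter without bias, up to a scalar, from every starting state.

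These moment conditions are informative even in very short panels. Let $K=1$, and let $x$ be i.i.d. with variance $\sigma_x^2$ and independent of the i.i.d. errors. Applying (iii) to the autoregression with innovation $\epsilon_t+\beta(x_{t-1}-\mathbb Ex_t)$ gives, from nine periods,

$$
\mathbb E[x_{t-1}D(t,t+2,t+4,t+6)]=-\beta\sigma_x^2(\sigma^2+\beta^2\sigma_x^2)(2-\gamma^2).
$$

The next result is in the spirit of Chamberlain (2022) and Lee (2026). It reconciles Theorem 3.3 with their negative findings.

**Proposition 3.4 (Conditional means do not suffice).** *Let $\varphi$ be any real function of one unit's sample. Suppose $\mathbb E\varphi=0$ under every null model (1) with $\gamma\in\mathcal S$, deterministic covariates and initial values, and finitely supported martingale-difference errors. Then $\varphi\equiv0$.*

**Theorem 3.5 (Size for every panel shape).** *Suppose Assumption 3.1 and $H_0$ hold and $T\ge T_0$. Then $\mathbb EU_i=0$ exactly. Let $\bar v=N^{-1}\sum_i\mathbb EU_i^2$.*

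*(i) If all $\gamma_i\in\mathcal S$, or if $T$ is bounded by a fixed constant, then*
$$\sup_z|\mathbb P(T_{det}\le z)-\Phi(z)|\le C\,\bar v^{-3/2}N^{-1/2}.$$

*(ii) Under Assumption 3.2, $\bar v\ge c$. The bound in (i) is then $CN^{-1/2}$, uniformly over $T\ge T_0$.*

*(iii) Under Assumption 3.2, $\mathbb P(T_{det}>z_{\alpha,N})\to\alpha$ along every sequence with $N\ge2$, $T\ge T_0$ and $NT\to\infty$.*

To describe power, let $\lambda_i=T\beta_i^\top V_i\beta_i/\sigma_i^2$, the usual noncentrality of the $i$th Wald statistic. Put $\theta_B=\sqrt{B(B-1)}/(B+3)$.

**Theorem 3.6 (Power).** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) Fixed $T$. There are $T_1,b_0,c>0$ with the following property. For each fixed $T\ge T_1$, if $\max_i|\beta_i|\le b_0$ and $N^{-1}\sum_i|\beta_i|^2\ge e^{-cT}$, then the power tends to one as $N\to\infty$.*

*(ii) Local alternatives. Let $N,T\to\infty$ with $\log N=o(T)$. If $\max_i\lambda_i=O(1)$ and $(2KN)^{-1/2}\sum_i\lambda_i\to\mu\in[0,\infty)$, then the power tends to $\Phi(\theta_B\mu-z_\alpha)$.*

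*(iii) Optimality. Every test of asymptotic level $\alpha$ has power at most $\Phi(\mu-z_\alpha)+o(1)$ along some sequence of alternatives as in (ii). If $B\to\infty$ sufficiently slowly, the determinantal test has asymptotic size $\alpha$ and attains this power uniformly over those alternatives, for given constants in their bounds.*

The limit $\Phi(\mu-z_\alpha)$ is the power that the one-sided DH test would have if its unit statistics were exactly $\chi^2_K(\lambda_i)$. The determinantal test attains it for every polynomial growth rate of $N$ in $T$, and up to nearly exponential rates. The signs of the $\beta_i$ are unrestricted.

*Remark 3.7 (Power enhancement).* Since $J_{PE}\ge0$, the statistic $T_{det}+J_{PE}$ has at least the power in Theorem 3.6. It has asymptotic size $\alpha$ in the setting of Theorem 3.5(iii) whenever $\mathbb P_{H_0}(J_{PE}=0)\to1$. The pivot thus adds no condition on $N/T$ to those required by the screening component.

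## 4. Discussion

Restrictions on $N/T$ are not intrinsic to testing non-causality in heterogeneous panels. Under the null, the outcome is a pure autoregression, and serial independence removes its parameters exactly.

Three limitations remain. First, the identity allows deterministic changes in variance but does not cover conditional heteroskedasticity, and the test assumes independent units. Second, the general fixed-$T$ power result requires $T\ge T_1$ and excludes large effects and exponentially small ones. Third, we report no simulations. The block lengths were chosen to keep the proofs short, $\theta_B$ approaches one slowly, and the determinants have degree $2K+1$. Finite-sample performance therefore needs separate study.

## A. Technical Lemmas and Proofs

### A.1. Standard Tools

Bounds in $L^q$ hold for every fixed $q\ge2$. Products are bounded by Hölder's inequality without further mention.

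**(F1)** Let $\varrho=(1+\rho)/2$. Cauchy's integral formula and compactness give, for $\gamma,\gamma'\in\mathcal S$,
$$|\psi_k|+|\Gamma^k|\le C\varrho^k,\qquad|\psi_k(\gamma)-\psi_k(\gamma')|\le C\varrho^k|\gamma-\gamma'|.$$

**(F2)** Burkholder's inequality: martingale differences $f_t$ satisfy $\|\sum_tf_t\|_q\le C(\sum_t\|f_t\|_q^2)^{1/2}$.

**(F3)** Under Assumption 3.2, functions $f,g$ of data separated by $k$ periods satisfy $|\operatorname{Cov}(f,g)|\le Ce^{-ck}\|f\|_4\|g\|_4$. If $f_t$ is a stationary function of a window of $k$ periods with all moments bounded, then
$$\Big\|\sum_{t=1}^m(f_t-\mathbb Ef_t)\Big\|_q\le Ck\sqrt m.$$
These are the covariance and Rosenthal inequalities for mixing sequences (Doukhan, 1994, §§1.2 and 1.4). The second is applied to each residue class of $t$ modulo $k$.

**(F4)** For independent centered $U_i$, the Kolmogorov distance between $\sum U_i/(\sum U_i^2)^{1/2}$ and $\mathcal N(0,1)$ is at most an absolute constant times $\sum\mathbb E|U_i|^3/(\sum\mathbb EU_i^2)^{3/2}$ (Bentkus et al., 1996).

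### A.2. Proof of Theorem 3.3

The linear map
$$v\mapsto(v_*,v_{-K},\dots,v_{-1},e_0(v),\dots,e_K(v))$$
is triangular with unit diagonal. Applying it to every row leaves the determinant unchanged and turns $r_t^\top$ into
$$(1,\ s_t^\top,\ \epsilon_t,\dots,\epsilon_{t+K}).$$
There is now one constant column, $K$ state columns, and $K+1$ innovation columns.

**Part (i).** Each term of the Leibniz expansion is a signed product of $K$ state entries and $K+1$ innovations. The innovations come from different rows. The intervals $[t_j,t_j+K]$ are disjoint, so these innovations have distinct dates, all at least $t_0$.

Each state entry is an $\mathcal F_{t_0-1}$-measurable variable plus a nonrandom linear combination of the $\epsilon_u$ with $u\ge t_0$. Multiply out the $K$ state entries. Each resulting monomial gains at most $K$ further innovation factors. Hence at least one of the original $K+1$ innovations appears to exactly the first power.

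That innovation is centered and independent of $\mathcal F_{t_0-1}$ and the other innovations jointly. Every monomial therefore has conditional mean zero.

**Part (ii).** Expand (3) in the same way and condition on $\mathcal F_{u-1}$. If the row $v$ supplies the constant or a state entry, the other rows supply $K+1$ innovations and at most $K$ state entries. Such terms have mean zero, as in (i).

Otherwise $v$ supplies some $e_k(v)$, and the other rows supply the constant, $K$ innovations and $K$ state entries. A monomial survives only if the state entries reproduce those $K$ innovations, one each. No $\mathcal F_{u-1}$-measurable part of a state can then appear. The conditional mean is $e_k(v)$ times a bounded nonrandom product of variances and impulse responses.

**Part (iii).** Let $\Psi=(\psi_{l-m})_{1\le l\le K,\,0\le m\le K}$. For $t'\ge t+K+1$, the coefficient matrix of $(\epsilon_t,\dots,\epsilon_{t+K})$ in $s_{t'}$ is $\Gamma^{t'-t-K-1}\Psi$. By the definition of $\psi$, we have $\Psi p=0$. The last $K$ columns of $\Psi$ form a triangular matrix with unit diagonal.

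In a surviving monomial from (ii), let row $j_0$ supply the constant and row $k_l$ supply state column $l$. Let $j_l$ be the row whose innovation that state entry reproduces. Necessarily $j_l<k_l$, so these indices form a permutation $\omega$ as in (4).

Fix $\omega$ and sum over the assignments of the innovation columns to the rows $v,j_1,\dots,j_K$. The contribution to the mean of the determinant in (3) is

$$
\frac{\kappa}{K!}\operatorname{sgn}(\omega)\,\sigma^{2K}\det\big[e(v)^\top;(\Gamma^{g_1}\Psi)_{1\cdot};\dots;(\Gamma^{g_K}\Psi)_{K\cdot}\big]. \tag{7}
$$

To check the sign, take $\omega$ and the assignment to be identities, and number the row $v$ as 0. The columns then use rows $(2K+1,2,4,\dots,2K,0,1,3,\dots,2K-1)$. This sequence has $3K+1+K(K+1)/2$ inversions, so its sign is $\kappa/K!$.

The last $K$ rows in (7) are orthogonal to $p$, and $p_0=1$. Replacing the first column by the $p$-weighted sum of all columns therefore preserves the determinant and turns that column into $(\pi^\top v,0,\dots,0)^\top$. The determinant in (7) equals $\pi^\top v\cdot\det[(\Gamma^{g_l})_{lm}]$. Summing over $\omega$ and dividing by $\kappa$ proves the formula.

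Finally, consider the $K!$ permutations whose pairs are $(1,2),\dots,(2K-1,2K)$ in some order. They are even and have all $g_l=0$, so together they contribute 1 to $F_L$. Every other permutation has some $g_l\ge L$. By (F1), $|F_L-1|\le C\varrho^L$ on $\mathcal S$, with $C$ independent of $L$. $\square$

### A.3. Proof of Proposition 3.4

Fix the covariates and $y_1,\dots,y_K$, and use only coefficients $(\gamma_1,0,\dots,0)$ with $|\gamma_1|\le\rho$. We show by downward induction on $t=T,\dots,K$ that
$$\varphi=f+\sum_{s>t}f_sy_s,$$
where $f$ and the $f_s$ depend only on $y_1,\dots,y_t$. The case $t=T$ is trivial.

Suppose this holds for some $t>K$. When all errors after $t$ are zero, $\varphi$ equals

$$
f+\sum_{s>t}f_s\big\{\alpha(1+\gamma_1+\dots+\gamma_1^{s-t-1})+\gamma_1^{s-t}y_t\big\}. \tag{8}
$$

Any history through $t-1$ has positive probability under suitable symmetric two-point errors. On that history give $\epsilon_t$ an arbitrary centered two-point law, and set $\epsilon_t=0$ on all other histories. The mean of $\varphi$ is the same as when $\epsilon_t\equiv0$. This forces (8) to be affine in $y_t$.

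Since this holds for all $(\alpha,\gamma_1)$, every coefficient of the polynomial (8) in $(\alpha,\gamma_1)$ is affine in $y_t$. The terms containing $\alpha$ show that each $f_s$ is affine. The other terms show that $f$ and each $f_sy_t$ are affine. Thus $f_s$ does not depend on $y_t$, which completes the induction.

At $t=K$, taking all errors zero shows that (8) vanishes identically. Its coefficients give $f_s=0$ for all $s$, and then $f=0$. $\square$

### A.4. Lemmas on the Block Scores

Let $y^0$ agree with $y$ through time $\tau$. After $\tau$, let it follow (1) with the same intercept, autoregressive coefficients and errors, but with $\beta=0$. Let $\bar h^0$ be $\bar h$ computed from $y^0$. The proofs of Theorem 3.3(ii) and (iii) apply to $\bar h^0$, because they use the null recursion only after time $\tau$.

**Lemma A.1.** *Under Assumption 3.1 with $\gamma\in\mathcal S$,*
$$\|\bar h-\bar h^0\|_q\le C|\beta|,\qquad\|\bar h^0-\mathbb E[\bar h^0\mid\mathcal F_\tau]\|_q\le Cn^{-1/2}.$$

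*Proof.* We have $y_t-y_t^0=\sum_{\tau<u\le t}\psi_{t-u}\beta^\top X_u$, whose norm is at most $C|\beta|$ by (F1). Each $h_u$ is a fixed polynomial in a bounded number of observations. This gives the first bound.

For $j>\tau$, let $\bar h^{(j)}$ be $\bar h^0$ recomputed with $\epsilon_j$ set to zero. This changes $y^0_t$ by $\psi_{t-j}\epsilon_j$, so $\|\bar h^0-\bar h^{(j)}\|_q\le C/n$ by (F1).

Let $P_j=\mathbb E[\cdot\mid\mathcal F_j]-\mathbb E[\cdot\mid\mathcal F_{j-1}]$. Independence gives $P_j\bar h^{(j)}=0$, and hence $\|P_j\bar h^0\|_q\le C/n$. Only $O(n)$ indices $j>\tau$ contribute, so (F2) gives the second bound. $\square$

**Lemma A.2.** *Under Assumptions 3.1 and 3.2, put*
$$\Xi=\ell^{-1/2}\sum_{t\in I}\xi_t\epsilon_t,\qquad\delta=\sqrt\ell\,V^{1/2}\beta/\sigma,\qquad\eta=n^{-1/2}+|\beta|.$$
*Then $\|S-\Xi-\delta\|_q\le C\eta(1+|\delta|)$ and $|\mathbb ES-\delta|\le C\eta|\delta|$.*

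The second bound is a relative error, valid however small $\beta$ is.

*Proof.* **Step 1: the weights.** The map $M\mapsto(\gamma,A)$ is smooth near the compact set $\mathcal M$, hence bounded and Lipschitz on it. Moving to a nearest point of $\mathcal M$ at most doubles the distance to $M$. By (F3),
$$\|\hat\gamma-\gamma\|_q+\|\hat A-A\|_q\le Cn^{-1/2}.$$
For $t\in I$ we have $w_t=\sum_{k=0}^{t-t_*}\psi_k(\hat\gamma)\hat A\zeta_{t-k}$. Define $w_t^*=\sum_{k\ge0}\psi_kA\zeta_{t-k}$. Then (F1) and the definition of $\psi$ give

$$
\|w_t-w_t^*\|_q\le C(n^{-1/2}+\varrho^{t-t_*}),\qquad a\sum_{k=0}^Kp_kw^*_{t-k}=\xi_t. \tag{9}
$$

Sums of products of $w_t^*$ with nearby observations satisfy the $\sqrt m$ bound in (F3). To see this, apply (F3) to each term of the series and use $\sum_k(k+1)\varrho^k<\infty$.

**Step 2: orthogonality.** Let $m(j)=\mathbb E[\xi_ty_{t+j}]$. By construction, $\mathbb E\xi_t=0$ and $m(j)=0$ for $-K\le j\le-1$. For $j\ge0$, equation (1) gives
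$$\sum_kp_km(j-k)=\mathbb E[\xi_tX_{t+j}^\top]\beta .$$
By (F1), $|m(j)|\le C|\beta|$ for all $j\ge-K$.

Now $\mathbb Ew_t^*=0$, and $\mathbb E[w_t^*y_{t+j}]=a^{-1}\sum_k\psi_km(j+k)$. Hence $|\mathbb E[w_t^*r_t^\top]|\le C|\beta|$. Combining this with (9), (F3) and $|\delta|\asymp\sqrt n|\beta|$ yields

$$
\|G\|_q\le C(1+|\delta|). \tag{10}
$$

**Step 3: replacing the cofactors.** Decompose
$$S=aG\pi+G(\bar h^0-a\pi)+G(\bar h-\bar h^0).$$
The matrix $G$ is $\mathcal F_\tau$-measurable, so the second term has mean exactly zero by Theorem 3.3(iii). By (10) and Lemma A.1, its norm is at most $Cn^{-1/2}(1+|\delta|)$. The third term has norm at most $C|\beta|(1+|\delta|)\le C\eta|\delta|$.

**Step 4: the main term.** Since $e_k(r_t)=\epsilon_{t+k}+\beta^\top X_{t+k}$,

$$
aG\pi=\frac a{\sqrt\ell}\sum_{t\in I}\sum_kp_kw_t\epsilon_{t+k}+\sqrt\ell\,\Big\{\frac a\ell\sum_{t\in I}\sum_kp_kw_tX_{t+k}^\top\Big\}\beta .
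$$

The first sum has mean zero. By (9) and (F2), applied for each $k$, replacing $w$ by $w^*$ changes it by $O(n^{-1/2})$ in $L^q$. Collecting the coefficient of each $\epsilon_t$ then gives $\Xi$, apart from a bounded number of boundary terms of norm $O(n^{-1/2})$.

By (9) and (F3), the matrix in braces is within $O(n^{-1/2})$ in $L^q$ of
$$a\sum_kp_k\mathbb E[w^*_{t-k}X_t^\top]=\mathbb E[\xi_tX_t^\top]=V^{1/2}/\sigma .$$
The second sum is therefore $\delta+O(n^{-1/2}|\delta|)$ in $L^q$. Together with Step 3, this proves both bounds. $\square$

**Lemma A.3.** *Under Assumptions 3.1 and 3.2,*

$$
\mathbb EU_i=\frac{\theta_B\lambda_i}{\sqrt{2K}}\big\{1+O(n^{-1/2}+|\beta_i|)\big\}+O(e^{-cn}). \tag{11}
$$

*If $\lambda_i=O(1)$, then $\|U_i\|_q=O(1)$ and $\mathbb EU_i^2=1+O(n^{-1/2}+\sqrt{\lambda_i})$.*

*Proof.* The block scores are identically distributed and separated by at least $n$ periods. Lemma A.2 bounds their norms by $C(1+|\delta|)\le C\sqrt n$. By (F3), for $b<b'$,
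$$\mathbb E[S_b^\top S_{b'}]=|\mathbb ES|^2+O(e^{-cn})=|\delta|^2\{1+O(\eta)\}+O(e^{-cn}).$$
Since $|\delta|^2=\lambda_i\ell/T=\lambda_i\{1+O(1/n)\}/(B+3)$, equation (11) follows.

If $\lambda_i=O(1)$, Lemma A.2 gives bounded moments and $\|S_b-\Xi_b\|_4=O(n^{-1/2}+\sqrt{\lambda_i})$. We may therefore compute $\mathbb EU_i^2$ with $\Xi_b$ in place of $S_b$.

The $\Xi_b$ are martingale differences with $\mathbb E[\Xi_b\Xi_b^\top]=I_K$. The variables $(\sum_{b<b'}\Xi_b)^\top\Xi_{b'}$, $b'=2,\dots,B$, are thus orthogonal. By (F3), their second moments are $K(b'-1)+O(e^{-cn})$. These sum to $K\binom B2+O(e^{-cn})$. $\square$

### A.5. Proof of Theorem 3.5

Each score is a linear combination of terms $w_tD(t,u+d_1,\dots,u+d_{2K+1})$, where $u\ge t+K+1$ and $w_t$ is $\mathcal F_{t-1}$-measurable. By Theorem 3.3(i), each score has mean zero given all earlier blocks. Hence $\mathbb EU_i=0$.

**Part (i).** The pilot has $\hat\gamma\in\mathcal S$ and bounded $\hat A$, whether or not it is consistent. Thus $\|w_t\|_q\le C$ and $\|G\|_q\le C\sqrt\ell$. If $T$ is bounded, $\|S\|_q\le C$ follows at once.

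If $\gamma\in\mathcal S$, Theorem 3.3(ii) gives bounded nonrandom $\bar a_k$ such that
$$S=\ell^{-1/2}\sum_k\bar a_k\sum_{t\in I}w_t\epsilon_{t+k}+G\big(\bar h-\mathbb E[\bar h\mid\mathcal F_\tau]\big).$$
The first term is bounded in $L^q$ by (F2). The second is bounded by $C\sqrt{\ell/n}\le C$, by Lemma A.1. In both cases $\mathbb E|U_i|^3\le C$, and (F4) applies.

**Part (ii).** By Lemma A.3, $\mathbb EU_i^2\ge1/2$ once $n$ exceeds a constant. It remains to treat bounded $n$. Theorem 3.3(iii) gives
$$\mathbb E[S\mid\mathcal F_\tau]=\frac a{\sqrt\ell}\sum_{t=t_*}^\tau\Big(\sum_kp_kw_{t-k}\Big)\epsilon_t .$$
This is a sum of martingale differences whose first term is $a\ell^{-1/2}\hat A\zeta_{t_*}\epsilon_{t_*}$.

The matrix $\hat A$ is $\mathcal F_{t_*-K-1}$-measurable. The singular values of its $K\times K$ block multiplying $X_t$ are bounded below, as are $a$ and $\sigma$. Conditional Jensen's inequality and the covariance condition in Assumption 3.2 give
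$$\mathbb E[SS^\top\mid\text{earlier blocks}]\succeq c\,\ell^{-1}I_K .$$
The terms $(\sum_{b<b'}S_b)^\top S_{b'}$ are orthogonal, so $\mathbb EU_i^2\ge c\,\mathbb E(S_1^\top S_2)^2\ge c\ell^{-2}$. This is bounded below for bounded $n$.

**Part (iii).** Every subsequence has a further subsequence on which either $N\to\infty$, or $N$ is constant and $T\to\infty$. In the first case, apply (ii) and $z_{\alpha,N}\to z_\alpha$.

In the second case, Lemma A.2 gives $S_{i,b}=\Xi_{i,b}+o_p(1)$. By (F3), $\ell^{-1}\sum_{t\in I}\sigma^2\xi_t\xi_t^\top\to I_K$ in probability, and bounded moments give the Lindeberg condition. The martingale central limit theorem shows that the $S_{i,b}$ converge jointly to independent standard normal vectors. Hence $T_{det}$ converges to the law defining $z_{\alpha,N}$.

That law has no atoms. Indeed, the limiting $U_i$ are independent nonconstant polynomials of Gaussian vectors and so have a joint density. For $N\ge2$, each level set of the ratio in (6) lies in a proper quadric. The rejection probability therefore tends to $\alpha$. $\square$

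### A.6. Proof of Theorem 3.6

**Part (i).** We have $n\asymp T$ and $\lambda_i\asymp T|\beta_i|^2$. For large $T_1$ and small $b_0$, equation (11) gives
$$\mathbb EU_i\ge c_1T|\beta_i|^2-C_1e^{-c_2T}.$$
Take $c=c_2$ and enlarge $T_1$ so that $c_1T_1\ge2C_1$. Then $N^{-1}\sum_i\mathbb EU_i\ge C_1e^{-c_2T}>0$. At fixed $T$, the $U_i$ are independent with bounded moments. Hence $T_{det}\to\infty$ in probability.

**Part (ii).** Here $\max_i|\beta_i|\to0$ and $\sqrt Ne^{-cn}\to0$. By (11), $N^{-1/2}\sum_i\mathbb EU_i\to\theta_B\mu$.

Also $N^{-1}\sum_i\lambda_i\to0$. By Lemma A.3 and Jensen's inequality, the averages of $\mathbb EU_i^2$ and of $\operatorname{Var}U_i$ both tend to one. Fourth moments are bounded, so $N^{-1}\sum_iU_i^2\to1$ in probability. Lyapunov's theorem now gives $T_{det}\Rightarrow\mathcal N(\theta_B\mu,1)$.

**Part (iii).** The case $\mu=0$ is immediate, so let $\mu>0$. Take zero intercepts, $\gamma_i=0$, standard normal errors, and i.i.d. random signs $x_{i,t}$ independent of the errors. Reveal the presample covariates, which can only help a test. Put $\lambda=\mu\sqrt{2K/N}$, and draw the $\beta_i$ independently and uniformly from $\{\pm\sqrt{\lambda/(KT)}\}^K$.

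For large $N$ and $T$, every draw satisfies both assumptions. Moreover $V_i\to I_K$ uniformly, so $\lambda_i=\lambda\{1+o(1)\}$. Every draw is thus an alternative as in (ii).

Let $W=\sum_{t=1}^TX_tX_t^\top$. The likelihood ratio of one unit's mixture against its null is
$$R=\mathbb E_\beta\Big[\cosh\Big(\sum_ty_t\beta^\top X_t\Big)e^{-\beta^\top W\beta/2}\Big].$$
Under the null and given $x$, the argument of $\cosh$ is centered normal with variance $\beta^\top W\beta\le K\lambda$. Hence $\|R-1\|_4=O(\lambda)$.

Let $\tilde\beta$ be an independent copy of $\beta$. Using $|\beta^\top W\tilde\beta|\le K\lambda$ and $\mathbb E\operatorname{tr}W^2=KT^2+K(K-1)T$, we obtain
$$\mathbb E_0R^2=\mathbb E\cosh(\beta^\top W\tilde\beta)=1+\frac{\lambda^2}{2K}\Big(1+\frac{K-1}T\Big)+O(\lambda^4).$$
Thus $N\,\mathbb E_0(R-1)^2\to\mu^2$ and $N\,\mathbb E_0(R-1)^4\to0$. A second-order expansion of the logarithm and Lyapunov's theorem give $\sum_i\log R_i\Rightarrow\mathcal N(-\mu^2/2,\mu^2)$ under the null.

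By the Neyman–Pearson lemma and Le Cam's third lemma, any test of asymptotic level $\alpha$ has average power at most $\Phi(\mu-z_\alpha)+o(1)$ against this mixture. Some draw has power no larger than the average.

For attainment, fix $B$. Theorem 3.5 and the argument for (ii) hold along every sequence of panels with given constants, so their errors tend to zero uniformly over those panels. Since $\theta_B\to1$, a diagonal choice of $B\to\infty$ gives size $\alpha+o(1)$ and power $\Phi(\mu-z_\alpha)+o(1)$ simultaneously. $\square$
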